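# A Constant-Factor Approximation Algorithm for Finding Max-Min Diverse Matchings in General Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A list of solutions offers a real choice only if *every* two of its members are far apart. Known approximation frameworks for diverse matchings control only the sum of the pairwise distances. We study the minimum pairwise weighted Hamming distance. Our main result is a randomized algorithm that finds $k$ perfect matchings of an arbitrary graph whose minimum distance is within an absolute constant factor of the optimum. Its running time is polynomial in the input size and in $k$. The same guarantee holds for matchings of at least a given cardinality and for $f$-factors. The proof rests on a weighted, algorithmic theorem in the spirit of the Lovász–Plummer problem, which produces far-apart perfect matchings inside a union of boundedly many perfect matchings. The constant is very small and the degree of the polynomial is very large.

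## 1 Introduction

An optimization model rarely records everything that its user cares about. It is therefore useful to compute several substantially different solutions and leave the final choice to the user. This idea has been studied in parameterized complexity [2, 9, 17], in approximation algorithms [10, 14], and in many applied areas (see [7] for a survey).

Two diversity measures dominate this work: the sum and the minimum of the pairwise Hamming distances. For the sum, Hanaka et al. [14] and Gao et al. [10] gave general frameworks that achieve constant factors in time polynomial in the number $k$ of solutions. Matchings in general graphs are a principal application. However, a list can have a large sum even when it consists of two tight clusters. The minimum distance excludes such lists, and Hanaka et al. raise its approximability in the conclusion of [14].

Much less is known for the minimum. For perfect matchings the problem is NP-hard already for $k=2$, by Holyer's theorem [15]. It is fixed-parameter tractable when both $k$ and the target distance are parameters [9, 17]. Matsuoka and Ito [19] approximate the minimum of the *expected* pairwise distances. The closest result to ours is due to Goswami et al. [12], who recently obtained a randomized polynomial-time $1/6$-approximation for matroid bases under the unweighted distance. Their proof uses basis exchange and the concentration of swap rounding. Perfect matchings have neither property, since two of them may differ in one long cycle with no perfect matching in between.

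Our main result is a randomized constant-factor approximation algorithm for max-min diverse perfect matchings in general graphs (Theorem 15). It allows arbitrary non-negative weights in the distance and runs in time polynomial in the input size and $k$. It also covers the matchings of cardinality at least $\ell$ considered in [14]. We know of no earlier algorithm with these guarantees. The result establishes the existence of a constant factor, but the algorithm is not practical.

The algorithm repeatedly looks for a perfect matching far from those already found. It picks one of them, $B$, freezes a random set of edges as they are in $B$, and moves as far from $B$ as possible. This step fails if the result is close to another known matching $A$, which means that a small change of $A$ can imitate $B$ on a random sample. We show that such a failure reveals a bounded number of perfect matchings whose union contains the matching we want.

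To find that matching, we perturb the average of these perfect matchings inside the perfect matching polytope. Barvinok [1] used the room around such a point to obtain exponentially many factors of regular graphs without small nontrivial cuts. Here small cuts cannot be avoided, and their odd-set constraints may block most perturbations. The same obstacle arises in the proof by Esperet et al. [8] of the Lovász–Plummer conjecture for cubic graphs. Like them, we find local changes along long chains of small cuts. We need more than a count, however: the matchings must be far apart under arbitrary weights, and the degree exceeds three. We also use tight cut decompositions [6, 18], Maurey's sampling argument [20], and random separation [3].

Section 2 fixes notation and tools. Section 3 develops the framework for unions of perfect matchings, and Section 4 applies it to diverse matchings. Section 5 lists open questions.

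## 2 Preliminaries

Graphs may have parallel edges but no loops. We identify edge sets with their incidence vectors. For weights $\mu\colon E\to\mathbb Q_{\ge0}$, let $\|a\|_\mu=\sum_e\mu(e)|a_e|$ and $d_\mu(X,Y)=\|X-Y\|_\mu=\mu(X\triangle Y)$. We write $\delta(S)$ for the cut of a vertex set $S$, and $V(F)$ for the set of ends of an edge set $F$. A set $S$ *separates* a set of vertices if both $S$ and its complement meet it. Throughout, $k\ge2$.

**Definition 1** (Max-Min Diverse Perfect Matchings). Given a graph $G$ that has a perfect matching, weights $w\colon E\to\mathbb Q_{\ge0}$ and an integer $k$, find perfect matchings $M_1,\dots,M_k$ maximizing $\min_{i<j}d_w(M_i,M_j)$.

**Definition 2** (Farthest Perfect Matching). Given $G$, $w$ and a non-empty family $\mathcal Y$ of at most $k$ perfect matchings, find a perfect matching $X$ maximizing $d_w(X,\mathcal Y)=\min_{Y\in\mathcal Y}d_w(X,Y)$.

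Let $\mu$ have total weight $W$. We say that we can *escape* if, given any family of at most $k$ edge sets, we can find with probability $\Omega(1)$ a perfect matching at $\mu$-distance $\Omega(W)$ from all of them. The expected running time must be polynomial in the input size and $k$.

We write $W\gg\eta\log k$ if $W\ge C\eta\log k$ for a sufficiently large constant $C$. In Sections 2 and 3, hidden constants and degrees of polynomials depend only on the number $r$ defined next. In Section 4, $r$ is an absolute constant.

### 2.1 Colored graphs

Fix $r\ge3$. A *colored graph* is a connected graph $H$ whose edges are partitioned into $r$ perfect matchings, called *colors*. One color is *blue*.

The number of edges of any one color in $\delta(S)$ has the parity of $|S|$. Hence an odd set $S$ has $|\delta(S)|=r$ or $|\delta(S)|\ge r+2$. In the first case $S$ is *tight*, and $\delta(S)$ has one edge of each color. Singletons and their complements are the *trivial* tight sets, and $H$ is *prime* if it has no others. As $r$ is fixed, all tight sets can be listed in polynomial time. A *handle* is a vertex set whose cut consists of exactly two edges, both blue. By parity, no cut consists of a single edge.

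By Edmonds' theorem [5], the perfect matching polytope $P(H)$ is defined by $y\ge0$, $y(\delta(v))=1$ for vertices $v$, and $y(\delta(S))\ge1$ for odd sets $S$. A rational point of $P(H)$ can be written as a convex combination of perfect matchings in polynomial time [13].

Let $x\in P(H)$ have all entries $1/r$. A *direction* is a vector $z$ with $z(\delta(v))=0$ for all vertices $v$ and $z(\delta(S))\ge0$ for all tight sets $S$. It is *flat* if $-z$ is also a direction. If $x+\varepsilon z\in P(H)$ for some $\varepsilon>0$, then $z$ is a direction. For the converse, put $\rho=1/(6r^2)$.

**Lemma 3.** If $z$ is a direction and $\|z\|_\infty\le6$, then $x+\rho z\in P(H)$.

*Proof.* All entries are at least $(r-1)/r^2$. An odd cut that is not tight therefore has value at least $(r+2)(r-1)/r^2\ge1$. The other constraints hold by definition. ∎

We use two reductions, each of which gives a smaller colored graph. A direction of the smaller graph *lifts* to $H$ as follows.

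- *Contracting a tight set $S$.* Each edge inside $S$ receives the value of the edge of its color in $\delta(S)$.
- *Removing a handle $Q$.* Delete $Q$ and join the two outer ends of $\delta(Q)$ by a new blue edge. If this edge has value $\beta$, the blue edges meeting $Q$ receive $\beta$, and the other edges inside $Q$ receive $-\beta/(r-1)$.

The lift of a direction $z$ is a direction. To see this, decompose $x+\varepsilon z$ into perfect matchings and extend each of them. Inside $S$, use the color of its edge in $\delta(S)$. On $Q$, use blue if it contains the new edge, and a uniformly random other color if not. The mean of the extensions is $x$ plus $\varepsilon$ times the lift. Lifting is linear, so it also preserves flatness. The *image* of a blue edge is the blue edge whose value it receives.

Two blue edges $e,f$ are *equivalent* if $z_e=z_f$ for every flat direction $z$. The equivalence classes are called *classes*. Equivalent edges have equivalent images. A flat direction restricts to a flat direction of a contraction, so contraction does not change equivalence among the surviving edges. Part (ii) below is an analogue of Lovász's result on equivalent edges in bricks [18].

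**Lemma 4.** Let $F$ be a class of $H$.

1. If a tight set $S$ separates $V(F)$, then the blue edge of $\delta(S)$ is in $F$.
2. If $H$ is prime, then $|F|\le2$. If moreover $H$ has no handle and $F=\{e,f\}$, then $H-e-f$ is connected and bipartite, with both ends of $e$ on one side and both ends of $f$ on the other.
3. If $Q$ separates $V(F)$ and $\delta(Q)$ has no blue edge, then $\delta(Q)$ contains every other color.

*Proof.* (i) Otherwise $F$ has an edge inside $S$ and an edge outside $S$. After contracting $S$, the image of the former is the blue edge of $\delta(S)$, which is thus equivalent to the latter.

(ii) Suppose that $Q$ is a handle. Deleting from $Q$ an end of an edge of $\delta(Q)$ gives a tight set, so $|Q|=2$. The same holds for the complement of $Q$, so $H$ has only two blue edges.

Now suppose that there is no handle, and let $e,f\in F$ be distinct. Then $H-e-f$ is connected. In a prime graph, only the degree equations constrain flat directions. Hence $\mathbf 1_e-\mathbf 1_f=\sum_v\pi_v\mathbf 1_{\delta(v)}$ for some $\pi$. Along every other edge $\pi$ changes sign, so $\pi=\pm\frac12$, and its signs give the bipartition. If $F$ had a third edge $g$, then $E\setminus\{e,f\}$ and $E\setminus\{e,g\}$ would be cuts. Their symmetric difference $\{f,g\}$ would be the cut of a handle.

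(iii) Suppose that color $c$ is missing, and swap blue with $c$ inside $Q$. The new blue matching $M$ is one color of a coloring, so it meets each tight cut once. Thus $M-x$ is flat. It distinguishes the edges of $F$ inside $Q$ from those outside, a contradiction. ∎

Fix a vertex $o$ and a maximal laminar family of tight sets avoiding $o$. Its non-singleton members are the nodes of a rooted *decomposition tree*. The *piece* $H_S$ of a node $S$ is obtained by contracting each maximal member properly contained in $S$, and contracting the complement of $S$ to a vertex $p_S$. Every piece is prime, by maximality. The pieces containing a given edge form a path in the tree.

### 2.2 A technique for rounding fractional matchings

Consider independent fair bits with weights at most $\eta$ and total weight $W$. For any fixed target values, Hoeffding's inequality gives
$$\Pr[\text{the bits that miss their targets weigh at most }W/4]\le e^{-W/(8\eta)}.\tag{1}$$
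We use (1) to show that a random point of $P(H)$ is well spread. Maurey's argument [20] then yields a far perfect matching.

**Lemma 5.** Let $\mu$ have total weight $W$, and let $\xi$ be a random point of $P(H)$ with $\Pr[\|\xi-a\|_\mu\le\gamma W]\le p$ for every vector $a$. Fix $N$ edge sets. With probability at least $1-N^{\lceil\gamma^{-2}\rceil}p$, every convex decomposition of $\xi$ contains a perfect matching at distance more than $\gamma W/2$ from all of them.

*Proof.* If some decomposition does not, then $\xi$ is within $\gamma W/2$ of a convex combination $y$ of the $N$ sets. Sample $h=\lceil\gamma^{-2}\rceil$ sets independently from this combination. In each coordinate, their average differs from $y$ by at most $1/(2\sqrt h)$ in expectation. So $\xi$ is within $\gamma W$ of one of at most $N^h$ averages, and the union bound applies. ∎

## 3 A framework for finding far-apart perfect matchings

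In this section, $H$ is a colored graph and only blue edges have positive weight. We first show that we can escape when all classes are light. Flat directions cannot split a heavy class, so we then construct directions that are not flat. Finally, we combine the two arguments.

### 3.1 Light classes

**Lemma 6.** Let $H$ be prime, and let $g$ be the blue edge at a vertex $p$. Let $\nu$ have total weight $\omega>0$, with $\nu(e)\le\eta$ for all $e$. Suppose that the edges of positive weight are pairwise inequivalent and that none is equivalent to $g$. Then there is a family of at least $\max\{2,e^{\Omega(\omega/\eta)}\}$ perfect matchings that use the same edge at $p$ and have pairwise distance $\Omega(\omega)$. It can be found in expected time polynomial in the input size and $e^{\omega/\eta}$.

*Proof.* Let $\mathcal Z$ be the binary space of edge sets of even size in which all degrees are even. For $C\in\mathcal Z$, we construct an integer flat direction $z(C)\equiv C\pmod2$ with entries in $[-3,3]$.

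Put alternating values $\pm1$ along an Euler tour of each component of $C$. A component with an odd number of edges leaves an excess $\pm2$ at its starting vertex. There is an even number of these vertices, so they can be paired by edge-disjoint paths of a spanning tree of $H$. Add alternating values $\pm2$ along each path, and choose the signs of its two tours so that the excesses cancel.

From now on, $C$ is uniform in $\mathcal Z$ and $z=z(C)$.

*Two matchings.* Let $\nu(e)>0$. If $\{e,g\}$ were orthogonal to $\mathcal Z$, then it or its complement would be a cut. In the first case, both sides of the cut are even. In the second, a non-blue color shows that the sides have equal size, and then blue shows that $e$ and $g$ lie inside different sides. In both cases every perfect matching contains both edges or neither, so they would be equivalent by Lemma 3.

Hence $z_e-z_g$ is odd with probability $1/2$. With constant probability, therefore, $\sum_e\nu(e)|z_e-z_g|\ge\omega/4$. By convexity, a decomposition of $x+\rho z$ then contains a perfect matching $M$ with $\sum_e\nu(e)|M_e-M_g|\ge\rho\omega/4$. The color that shares the edge of $M$ at $p$ has value $M_g$ on every blue edge. It is thus at distance at least $\rho\omega/4$ from $M$. This proves the lemma when $\omega/\eta$ is bounded.

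*Many matchings.* We use a counting argument familiar from Jaeger's 8-flow theorem [16]. No two edges of positive weight form a cut, as they are inequivalent. So if deleting a set $J$ of such edges disconnects $H$, it leaves at most $2|J|/3$ components. Thus every such $J$ has rank at least $|J|/3$ in the cographic matroid. The greedy algorithm then finds a set $I$ with $H-I$ connected and $\nu(I)\ge\omega/3$.

The set $C\cap I$ is uniform in a subspace of $\mathbb F_2^I$ of codimension at most one. For a fixed vector $a$, only one parity of $z_e$ permits $|x_e+\rho z_e-a_e|<\rho/2$. By (1),
$$\Pr\bigl[\|x+\rho z-a\|_\nu\le\rho\omega/24\bigr]\le2e^{-\omega/(24\eta)}.$$
When $\omega/\eta$ is large, repeated use of Lemma 5 gives $e^{\Omega(\omega/\eta)}$ perfect matchings at pairwise distance at least $\rho\omega/48$. At least a $1/r$ fraction of them use the same edge at $p$. ∎

We glue these families along the decomposition tree.

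**Lemma 7.** Let $\mu$ have total weight $W\gg\eta\log k$. If every class has weight at most $\eta$, then we can escape.

*Proof.* By increasing $\eta$, assume that $W/\eta=O(\log k)$. Ignore the class of the blue edge at $o$. Assign each other class $F$ of positive weight to a maximal node $S$ whose piece contains an edge $e_F\in F$, and give $e_F$ weight $\mu(F)$ in that piece. By maximality, $e_F$ is not equivalent to the blue edge at $p_S$. Let $\omega_S$ be the weight assigned to $S$, so that $\sum_S\omega_S\ge W/2$.

If $\omega_S>0$, apply Lemma 6 with $p=p_S$ to obtain a family $\mathcal M_S$, and let $m_S$ be its mean. Since $H_S$ is prime, $x+\rho(x-m_S)\in P(H_S)$. With $\theta=\rho/(1+\rho)$,
$$x=\theta m_S+(1-\theta)\bigl(x+\rho(x-m_S)\bigr).$$
This defines a random perfect matching $M_S$ of $H_S$ with mean $x$. With probability $\theta$, the node $S$ is *active* and $M_S$ is uniform in $\mathcal M_S$. Otherwise $M_S$ is drawn from a decomposition of the second point. If $\omega_S=0$, let $M_S$ be a uniformly random color.

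Sample the nodes from the root downwards. At each non-root node $S$, condition on $M_S$ containing the edge of $\delta(S)$ chosen by its parent. This edge is uniform in $\delta(S)$, so every node keeps the distribution above. The union $M$ of the matchings $M_S$ is a perfect matching of $H$ with mean $x$. It therefore always meets each tight cut once, and so it is constant on each class.

Fix an edge set $Y$. Let $y_F\in\{0,1\}$ be the weighted majority value of $Y$ on $F$, and put $D_S=\sum_F\mu(F)|M_{e_F}-y_F|$, summed over the classes assigned to $S$. Then $d_\mu(M,Y)\ge\frac12\sum_SD_S$.

Given the earlier choices and that $S$ is active, $M_S$ is uniform in $\mathcal M_S$. For a small constant $c>0$ and $s=4c\omega_S/\eta$, we have $|\mathcal M_S|\ge\max\{2,e^s\}$, and at most one member has $D_S<s\eta$. The conditional mean of $e^{-D_S/\eta}$ is thus at most
$$\min\{(1+e^{-s})/2,\;2e^{-s}\}\le e^{-s/4}=e^{-c\omega_S/\eta}.$$
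Let $W'$ be the sum of $\omega_S$ over the active nodes. Taking conditional expectations node by node gives $\mathbf E\exp\bigl((cW'-\sum_SD_S)/\eta\bigr)\le1$. Hence
$$\Pr\Bigl[W'\ge\theta W/4\text{ and }\sum_SD_S\le c\theta W/8\Bigr]\le e^{-c\theta W/(8\eta)}\le\frac{\theta}{8k}.$$
Since $\mathbf EW'\ge\theta W/2$ and $W'\le W$, the event $W'\ge\theta W/4$ has probability at least $\theta/4$. A union bound over the $k$ given sets completes the proof. ∎

### 3.2 A heavy class

In this subsection, $H$ has no handle and $F$ is a class. Lemma 4(iii) has the following consequence.

$(*)$ There are no two even sets, each separating $V(F)$, whose cuts share no color and have at most two blue edges each.

Indeed, one of the two cuts would have no blue edge, so it would contain all other colors. The other set would then be a handle.

The *corners* of two sets $S,S'$ are $S\cap S'$, $S\setminus S'$, $S'\setminus S$ and the complement of $S\cup S'$. If $S$ and $S'$ are odd, two opposite corners are odd and the other two are even.

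**Lemma 8.** If $S$ and $S'$ are tight, then their odd corners are tight, and at most one even corner meets $V(F)$.

*Proof.* By complementing $S'$, assume that $S\cap S'$ is odd. Let $h$ be the number of edges between the even corners. Then $2r=|\delta(S\cap S')|+|\delta(S\cup S')|+2h$, so the odd corners are tight and $h=0$.

The cuts of the even corners are thus disjoint subsets of $\delta(S)\cup\delta(S')$. This union has at most two edges of each color, and each color meets each of the two cuts evenly. So the cuts share no color, and $(*)$ applies. ∎

Our directions must vanish on some *frozen* edges. We need two versions, each with a parameter $g$:

- **(a)** at most two blue edges are frozen, and $g=2$;
- **(b)** all edges at two given vertices are frozen, and $g=r^2$.

It is essential that $g$ does not depend on $r$ in version (a). A *move* is an integer direction $z$ with $\|z\|_\infty\le6$ that vanishes on the frozen edges. It *moves* an edge $e$ if $z_e\ne0$.

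**Lemma 9.** Let $u,v\in V(F)$ be distinct, and suppose that every nontrivial tight set separates $\{u,v\}$. In polynomial time we can find at most $5g$ moves such that all but at most $10g+5$ edges of $F$ are moved by one of them.

*Proof.* **Layers.** Let $\mathcal S$ be the family of tight sets that contain $u$ but not $v$. By Lemma 8, it is closed under union and intersection. Take a maximal chain $\{u\}=S_0\subset\dots\subset S_m=V(H)\setminus\{v\}$ in $\mathcal S$. Its *layers* are $V_j=S_j\setminus S_{j-1}$ for $1\le j\le m$. Also put $V_0=\{u\}$ and $V_{m+1}=\{v\}$. Each $S\in\mathcal S$ is a union of sets $V_j$, because $(S\cap S_j)\cup S_{j-1}\in\mathcal S$.

Each color has one edge in each $\delta(S_j)$. Its edges between different sets $V_j$ therefore form a *route* from $u$ to $v$, which visits some layers in increasing order. In a visited layer, the color has one *entry* vertex and one *exit* vertex. A set $S\in\mathcal S$ contains an initial part of each route, since each color crosses $\delta(S)$ once. By Lemma 4(i), the blue route lies in $F$.

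Every layer $V_j$ induces a connected graph. Suppose not. If a non-empty proper union $Q$ of its components is even, then the cuts of the odd sets $S_{j-1}\cup Q$ and $S_j\setminus Q$ have $2r$ edges in total. Both sets are then tight, against maximality. Otherwise there are exactly two components $Q_1,Q_2$, both odd, and each color enters one and exits from the other. Then $S_{j-1}\cup Q_1$ and $S_{j-1}\cup Q_2$ contradict $(*)$.

Let $H_j$ be obtained by contracting $S_{j-1}$ to $u_j$ and the complement of $S_j$ to $v_j$. It is prime and has no handle. Call $V_j$ *relevant* if it meets $V(F)$. By Lemma 4(ii), a relevant layer is of one of two kinds. Either blue visits it and it contains no edge of $F$, or blue does not visit it and it contains exactly one edge of $F$. It *owns* the entering blue edge in the first case, and its edge of $F$ in the second. Every edge of $F$ has an owner, except the edge at $v$.

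**Links.** Two vertices of a layer, possibly equal, are *linked* if an odd walk inside the layer joins them. A shortest such walk uses each edge at most twice. Summing the values $-1,+1,\dots,-1$ along it gives a vector with entries in $[-2,2]$, called a *link*. It contributes $-1$ to the degree of each end, and $0$ to all other degrees.

We claim that the entry and exit of every visiting color are linked. We also claim that each relevant layer has two visiting colors, possibly equal, whose exits are linked, with exactly one of them blue if blue visits.

Suppose first that blue visits $V_j$. Apply Lemma 4(ii) to the blue edges at $u_j$ and $v_j$ in $H_j$. One side of the bipartition contains $u_j$, the blue entry and all non-blue exits. The other contains $v_j$, the blue exit and all non-blue entries. Some other color visits $V_j$, since $V_j$ is not a handle. Both claims follow because the layer is connected.

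Suppose next that blue does not visit $V_j$. If the layer is not bipartite, all pairs are linked. If it is bipartite, its sides have equal size, because blue matches it perfectly. So each visiting color has its entry and exit on different sides. If all exits were on one side, then $H_j$ would be bipartite. For a relevant layer, this contradicts Lemma 4(ii). The claims are proved.

For each relevant layer, fix such a pair of colors. Its *type* is the vector $\tau$ of multiplicities of the colors in this pair, so $\sum_c\tau_c=2$. The entry $\tau_{\rm blue}$ is $1$ if blue visits the layer, and $0$ otherwise.

**The direction.** Let $j<j'$ index relevant layers with types $\tau,\tau'$ such that $\tau_{\rm blue}=\tau'_{\rm blue}$. Define $z$ as follows, where $[\cdot]$ is the indicator of a condition.

- A route edge of color $c$ that leaves $V_i$ has value $\tau_c[i\ge j]-\tau'_c[i\ge j']$.
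- Inside the layers before $V_j$, all values are zero.
- Inside $V_j$, use the link between the two exits given by $\tau$.
- Inside $V_i$ with $j<i\le j'$, add $\tau_c$ times the entry–exit link for each visiting color $c$. For $i=j'$, also subtract the link between the two exits given by $\tau'$.
- Inside the layers after $V_{j'}$, an edge of color $c$ has value $\tau_c-\tau'_c$.

A color with $\tau_c\ne0$ visits $V_j$, and a color with $\tau'_c\ne0$ visits $V_{j'}$. Hence the links cancel the route values at all vertices of $V_j,\dots,V_{j'}$. Each later vertex has degree $\sum_c(\tau_c-\tau'_c)=0$. Also $\|z\|_\infty\le6$. For $S\in\mathcal S$, summing over the routes gives
$$z(\delta(S))=2[V_j\subseteq S]-2[V_{j'}\subseteq S].$$
If this were negative, the even corners $S_j\setminus S$ and $S\setminus S_j$ would both meet $V(F)$, against Lemma 8. So $z$ is a direction.

Let $V_i$, with $j<i<j'$, be relevant and of the same kind as $V_j$. We show that $z$ moves the edge $f$ that it owns. If blue visits $V_i$, then $z_f=1$. Otherwise, the blue edge $e=u_iv_i$ of $H_i$ has $z_e=0$. In $H_i$, the vector $z$ has degree $2$ at $u_i$ and $v_i$, and degree $0$ elsewhere. Subtracting the degree sums of the two sides in Lemma 4(ii) gives $2z_e-2z_f=4$, so $z_f=-2$.

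**Frozen edges.** Exclude the layers that contain an end of a frozen edge in version (a), or a given vertex in version (b). At most four layers are excluded, and the rest form at most five intervals. In each interval, group the relevant layers by $\tau_{\rm blue}$ in version (a), and by $\tau$ in version (b). There are at most $5g$ groups.

For each group with at least two layers, construct $z$ from its first and last layers $V_j,V_{j'}$. It vanishes on every blue edge with no end in $V_j\cup\dots\cup V_{j'}$. If $\tau=\tau'$, it vanishes on every edge with an end outside this set. So it is a move. The only edges of $F$ that may remain unmoved are the edge at $v$ and those owned by excluded, first or last layers. ∎

We now remove the assumption on the tight sets.

**Lemma 10.** Put $L(g)=4^{10g+5}(10g+7)$. Let $\nu$ be supported on $F$ with total weight $\omega>0$, and suppose that $\nu(e)\le\omega/L(g)$ for all $e$. In polynomial time we can find a move that moves edges of total weight at least $\omega/L(g)$.

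*Proof.* Place the weight of each edge at one of its ends, and fix $u\in V(F)$. By Lemma 8, the sets $S\cap V(F)$ with $S$ tight and $u\notin S$ form a laminar family. Start from its largest member $V(F)\setminus\{u\}$, and repeatedly pass to a heaviest child until a singleton $\{v\}$ is reached.

List the children that were not chosen as $R_1,R_2,\dots$, from top to bottom. Each $R_i$ weighs at most as much as the later sets and $v$ together. By induction from the bottom, if any $h$ of the sets $R_i$ are deleted, the others still weigh at least $2^{-h}\omega-2\omega/L(g)$.

Repeatedly contract nontrivial tight sets that avoid $u$ and $v$. The resulting graph has no handle, and the images of $F$ lie in one class. Apply Lemma 9 to it, freezing the images of the frozen edges or of the given vertices.

Let $C=10g+5$. Each vertex other than $u,v$ of the contracted graph meets at most one set $R_i$. So the weight whose image is one of the at most $C$ exceptional edges is placed at $u$, at $v$, or in at most $2C$ sets $R_i$. The remaining weight is at least $(4^{-C}-2/L(g))\omega=C\omega/L(g)$. There are at most $C$ moves, so the lift of one of them is as required. ∎

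We write $L=L(2)$, which is an absolute constant, and $L_r=L(r^2)$.

### 3.3 Territories

Call a second color *amber*, and call a path of amber and blue edges a *track*. The next definition describes a connected non-blue subgraph that touches a set of blue edges in many well-spread places.

**Definition 11.** An *$\eta$-territory* is a pair $(T,K)$, where $T$ is a set of blue edges and $K$ is a vertex set connected by non-blue edges, such that:

- **(T1)** each edge of $T$ lies on a track of weight at most $\eta$ with an end in $K$;
- **(T2)** each track with no inner vertex in $K$ contains at most $\mu(T)/(4L)$ of the weight of $T$.

The following theorem is our framework. Here $H$ may have handles.

**Theorem 12.** Let $H$ be a colored graph. Suppose that we are given $\eta$-territories $(T_j,K_j)$ whose sets $T_j$ partition the support of $\mu$, and that the total weight is $W\gg\eta\log k$. Then we can escape.

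*Proof.* By (T1), each edge weighs at most $\eta$. Let $\sigma$ be a sufficiently large constant depending on $r$. A class is *heavy* if it weighs more than $\sigma^2\eta$, so there are $s\le W/(\sigma^2\eta)$ heavy classes. If the other classes weigh at least $W/10$ in total, apply Lemma 7 to them. Assume from now on that they do not.

**Step 1: Regions.** Place the weight of each edge at one of its ends. Place each vertex at the lowest node of the decomposition tree that contains it, and place $o$ at the root.

Going from the leaves upwards, call a node *special* if its subtree, without the subtrees of earlier special nodes, weighs more than $\sigma\eta$. Also make the root and all lowest common ancestors of special nodes special. There are $h=O(W/(\sigma\eta))$ special nodes.

The vertices placed in one component of the remaining forest form a *region*. A region weighs at most $\sigma\eta$. It has the form $S$ or $S\setminus S'$, where $S'\subset S$ are tight.

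Contract each of these components to a single tree node. For a heavy class $F$, let $\mathcal T_F$ be the subtree spanning $V(F)$. By Lemma 4(i), the blue edge in the cut of any edge of $\mathcal T_F$ belongs to $F$. So these subtrees are edge-disjoint, and their incidence graph with the tree nodes is a forest. It follows that they have at most $h+s$ incidences with special nodes, and that at most $s$ regions lie in two or more subtrees.

By Lemma 4(ii), $F$ covers at most four vertices of any piece. So at a special node, $\mathcal T_F$ has degree at most four, and at most $4\eta$ of the weight of $F$ is placed there. Call a region *pure* if it lies in exactly one subtree. There are at most $4(h+s)+s=O(W/(\sigma\eta))$ pure regions. The weight of heavy classes placed outside them is at most $4\eta(h+s)+s\sigma\eta=O(W/\sigma)$.

For each edge of positive weight, fix a track as in (T1). Call the edge *good* if its class is heavy and its track lies inside a pure region. The good edges of one region belong to one class.

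The tracks of weight at most $\eta$ through a given edge cover weight at most $2\eta$. At most four amber or blue edges leave a region, so tracks that leave pure regions account for weight $O(W/\sigma)$. For large $\sigma$, the good edges therefore weigh at least $0.8W$.

If $K_j$ is contained in a region, all good edges of $T_j$ lie in that region. Discard each such territory whose good edges weigh less than $\mu(T_j)/4$. Good weight at least $W/2$ remains.

**Step 2: Blocks.** Fix a pure region $D$. Contract the complement of $S$ to a vertex $p$, and contract $S'$ to $p'$. If there is no $S'$, put $p'=p$. Call the resulting graph $H_D$.

A *block* is a maximal set of vertices of $H_D$ that no handle separates. Contracting the components of non-blue edges gives a connected graph in which all cuts are even, and its 2-edge-cuts are the cuts of the handles. By the cactus representation of minimum cuts [4], contracting the blocks gives a graph in which each edge lies on exactly one cycle.

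Deleting a block $b$ from this cactus splits the other vertices into handles, which we call the *handles of $b$*. Removing them gives a colored graph $H_b$ on the vertex set $b$, and $H_b$ has no handle.

Each $K_j$ is mapped into a single block $b$. Transfer the weight of each remaining good edge of $T_j$ in $D$ to its image in that $H_b$. This defines weights $\nu_b$, of total $\omega_b$, supported on one class of $H_b$. They satisfy two bounds.

First, $\nu_b(e)\le4\eta$ for every $e$. Indeed, if a good edge is mapped to the edge that replaces a handle $Q$, then its track contains one of the two edges of $\delta(Q)$.

Second, if $p,p'\notin b$, then $\nu_b(e)\le\omega_b/L$ for every $e$. In this case each contributing $K_j$ is contained in $D$, so its territory contributes at least $\mu(T_j)/4$ to $\omega_b$. A handle of $b$ corresponds to a handle $Q$ of $H$ that is disjoint from $K_j$. By (T1), all edges of $T_j$ that meet $Q$ lie on the unique track through $Q$ between the two edges of $\delta(Q)$. By (T2), they weigh at most $\mu(T_j)/(4L)$. The same bound holds for a single edge. Summing over $j$ gives the claim.

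Discard the weights of the blocks that contain $p$ or $p'$ and have $\omega_b<4L_r\eta$. Over all regions, this loses $O(L_rW/\sigma)\le W/10$.

Apply Lemma 10 to each other block with $\omega_b>0$. If $p,p'\notin b$, use version (a), freezing the edges that replace the handles containing $p$ and $p'$. Otherwise use version (b) with the vertices $p$ and $p'$. If one of them lies in a handle of $b$, use instead an end of the edge that replaces this handle. In all cases we obtain a move $z_b$ that moves $\nu_b$-weight at least $\omega_b/L_r$. Its lift to $H_D$ vanishes on all edges at $p$ and $p'$. Its lift to $H$ is therefore supported inside $D$.

**Step 3: One direction per region.** Root the cactus at the block of $p$, and process the blocks that have a move from the root downwards. *Skip* a block if it lies in a handle whose replacing edge is moved by a block already used. Otherwise *use* it.

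The lift of $z_b$ is supported inside the union of $b$ and its moved handles. The handle toward the root is never moved, so these unions are disjoint for the used blocks. The sum $z_D$ of their lifts is thus an integer direction of $H$ with $\|z_D\|_\infty\le6$.

A skipped block $b$ contains neither $p$ nor $p'$. Consider the good edges counted in $\nu_b$, other than those mapped to the edge that replaces the handle containing $p$. They weigh at least $(1-1/L)\omega_b$ by the second bound. They all lie inside the moved handle that contains $b$, so $z_D$ moves them.

Different blocks count disjoint sets of good edges. Hence the $\mu$-weight $m_D$ moved by $z_D$ is at least $\sum_b\omega_b/L_r$. We conclude that
$$m_D\le\sigma\eta\qquad\text{and}\qquad m:=\sum_Dm_D\ge0.4\,W/L_r.$$

**Step 4: Rounding.** Take independent fair bits $\beta_D$ and put $\xi=x+\rho\sum_D\beta_Dz_D$. The supports of the $z_D$ are disjoint, so $\xi\in P(H)$ by Lemma 3. For a fixed vector $a$, at most one value of $\beta_D$ brings $\xi$ closer than $\rho m_D/2$ to $a$ on the support of $z_D$. By (1),
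$$\Pr[\|\xi-a\|_\mu\le\rho m/8]\le e^{-m/(8\sigma\eta)}.$$
Since $m=\Omega(W)$ and $W\gg\eta\log k$, Lemma 5 shows that we can escape. ∎

## 4 Applications of the framework

We return to an arbitrary graph $G$ with weights $w$. Fix the absolute constants
$$q=64L,\qquad r=q+5,\qquad\gamma=\frac1{10q(q+1)},\qquad\varepsilon=\frac{\gamma}{4(q+2)}.$$
This choice is not circular, because $L$ does not depend on $r$. Let $t=\lceil C\log k\rceil\ge\ln(2k)$ for a sufficiently large constant $C$.

### 4.1 Farthest perfect matchings

The next lemma limits the ways in which a small change of $A$ can imitate $B$, unless that change lets us escape.

**Lemma 13.** Let $A,B$ be perfect matchings with $W=d_w(A,B)>0$. There is a family $\mathcal C_{A,B}$ of at most $16^t$ subsets of $A\triangle B$, each of weight at most $0.3W$, with the following property.

Suppose that we are given $A$, $B$ and a perfect matching $X$ with $d_w(X,A)\le\varepsilon W$, such that no member of $\mathcal C_{A,B}$ contains $(X\triangle A)\cap(A\triangle B)$. Given also at most $k$ perfect matchings, we can find a perfect matching at distance $\Omega(W)$ from all of them, with probability $\Omega(1)$ and in expected time polynomial in the input size and $k$.

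*Proof.* Put $\eta=W/t$. Replace each $e\in A\triangle B$ by a path of length $8t+1$. The perfect matchings of the new graph correspond bijectively to those of $G$, and we keep their names. Split $w(e)$ equally among the edges of $B$ on this path, and give all other edges weight zero.

The resulting weights $\mu$ are supported on $B\setminus A$, are at most $\eta/4$, and sum to $W$. Also $\mu(X)\le\varepsilon W$ and $d_\mu\le d_w$. It thus suffices to escape with respect to $\mu$.

Call an $A$-alternating cycle *light* if it weighs at most $\eta$. If we know vertex-disjoint light cycles of total weight $\Omega(W)$, we can escape by switching each of them independently with probability $1/2$, by (1). So we may assume that the light cycles of $A\triangle B$ weigh less than $W/10$. Cut the other cycles of $A\triangle B$ into edge-disjoint paths of weight between $\eta/4$ and $\eta$, called *segments*. There are at most $4t$ segments.

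**Using the framework.** Suppose that we have perfect matchings $X_0,\dots,X_q$, each differing from $A$ only in light cycles. We may assume that each weighs at most $\varepsilon W$, since otherwise we escape as above. Call an edge of positive weight *covered* if it lies in one of $X,X_0,\dots,X_q$. The covered edges weigh at most $(q+2)\varepsilon W=\gamma W/4$.

Regard $A$ as amber and $B$ as blue. A *candidate* is a pair $(T,K)$ such that:

- $K$ is connected in $A\cup X\cup X_0\cup\dots\cup X_q$;
- (T1) holds;
- each track with no inner vertex in $K$ contains uncovered edges of $T$ of weight at most $\mu(T)/(8L)$.

We claim that we can escape, given candidates with disjoint sets $T$ of total weight at least $\gamma W$.

Form a graph $H$ with the $r$ colors $B,A,A,X,X_0,\dots,X_q$, using parallel copies of edges. While $H$ is disconnected, take edges $ab$ and $a'b'$ of the second copy of $A$ in different components, and replace them by $ab'$ and $a'b$. A perfect matching uses both new edges or neither. So every perfect matching of $H$ gives a perfect matching of the subdivided graph. The latter contains an uncovered edge of positive weight exactly when the former contains its blue copy.

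Delete the covered edges from the sets $T$, and discard each candidate that loses more than half of its weight. What remains are $\eta$-territories of total weight at least $\gamma W/2=\gamma t\eta/2$. Theorem 12, applied with $\mu$ restricted to them, proves the claim.

**Units.** We greedily build vertex-disjoint subgraphs called *units*, and declare some segments *used*. At any stage, an edge $e$ of positive weight is *live* if it lies in an unused segment and on a light cycle $Z_e$ that is vertex-disjoint from all units. We can test this, and find $Z_e$, by deleting the vertices of the units and computing a minimum-weight perfect matching containing $e$. Two live edges are *neighbors* if their chosen cycles share a vertex. Each live edge is its own neighbor.

Suppose that a live edge $e$ has neighbors $f_1,\dots,f_q$ in $q$ different segments. Make $Z_e\cup Z_{f_1}\cup\dots\cup Z_{f_q}$ a unit, declare these segments used, and recompute the live edges. When this process stops, the neighbors of each live edge lie in fewer than $q$ segments. The process does not depend on $X$.

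**Case 1: the live edges weigh at least $W/10$.** Repeat the following while live edges remain.

1. Choose a remaining edge $e$ whose remaining neighbors have the largest weight $\omega$.
2. Let $T$ consist of those neighbors that lie in one segment, chosen so that $\mu(T)\ge\omega/q$.
3. Choose at most $q$ edges $f_i\in T$ whose removal splits $T$, in its order along the segment, into stretches of weight at most $\mu(T)/q$.
4. Let $K$ be the vertex set of $Z_e\cup\bigcup_iZ_{f_i}$, and delete all neighbors of $e$ and of the $f_i$.

A round deletes weight at most $(q+1)\omega$. So the sets $T$ are disjoint and weigh at least $\gamma W$ in total. Cycles from different rounds are vertex-disjoint. Obtain $X_0$ from $A$ by switching all the cycles $Z_e$, and $X_i$ by switching all the cycles $Z_{f_i}$.

Each $K$ meets the segment of its set $T$, which gives (T1). A track with no inner vertex in $K$ either is a single edge $f_i$, which is covered, or avoids all the $f_i$. In the latter case it meets at most two stretches. So the pairs $(T,K)$ are candidates, and we escape.

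**Case 2: the live edges weigh less than $W/10$.** Define $X_0,\dots,X_q$ in the same way from the units. Consider the components of $A\cup X\cup X_0\cup\dots\cup X_q$ that contain a unit or a non-light cycle of $X\triangle A$. Let $\Sigma$ be the set of segments that share a vertex with one of these components.

Assign each used segment to the component of its unit. Assign each other segment of $\Sigma$ to one of these components that it meets. A component with fewer than $q$ segments contains no unit. Since $\mu(X)\le\varepsilon W$, there are at most $\varepsilon t$ such components, and they receive weight at most $q\varepsilon W\le W/20$.

For each other component $K$, let $T$ be the set of edges of positive weight in its segments. Then (T1) holds. Consider a track with no inner vertex in $K$. If it shares an edge with one of these segments, then that segment contains its first or last edge. So the track contains weight at most $2\eta\le8\mu(T)/q=\mu(T)/(8L)$ of $T$. Thus $(T,K)$ is a candidate, and we escape if $\mu(\Sigma)\ge W/10$.

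Suppose finally that $\mu(\Sigma)<W/10$. Let $e\in X$ have positive weight and lie in a segment outside $\Sigma$. This segment is unused, and the cycle of $X\triangle A$ through $e$ is light and disjoint from the units. So $e$ is live. Hence all edges of $X$ of positive weight lie in
$$\Gamma_\Sigma=(\text{light cycles of }A\triangle B)\cup(\text{live edges})\cup(\text{segments of }\Sigma),$$
which weighs at most $0.3W$. Only $\Sigma$ depends on $X$.

For each set $\Sigma$ of segments of weight less than $W/10$, put into $\mathcal C_{A,B}$ the set of original edges of $A\triangle B$ whose subdivided edges of positive weight all lie in $\Gamma_\Sigma$. This gives at most $2^{4t}$ sets, and the assumption on $X$ excludes the final situation. If the light cycles of $A\triangle B$ or the live edges weigh at least $W/10$, take $\mathcal C_{A,B}=\emptyset$. ∎

Algorithm 1 describes one trial. Its second step is an instance of Weighted Extension [14] for perfect matchings, and is solved by one maximum-weight perfect matching computation.

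> **Algorithm 1.** One trial for Farthest Perfect Matching, given $B\in\mathcal Y$ and $\lambda>0$.
>
> 1. Mark each edge $e$ independently with probability $1-\exp(-\lambda w(e))$.
> 2. Among the perfect matchings that agree with $B$ on all marked edges, find one, $X$, that maximizes $d_w(X,B)$.
> 3. For each $A\in\mathcal Y$ with $d_w(A,B)>0$, run the algorithm of Lemma 13 on $A,B,X$ and $\mathcal Y$, with a polynomial time limit.
> 4. Among $X$ and the matchings found in Step 3, return one farthest from $\mathcal Y$.

**Theorem 14.** There is an absolute constant $\alpha>0$ such that Farthest Perfect Matching has a randomized $\alpha$-approximation algorithm. For failure probability $\zeta$, its running time is polynomial in the input size, $k$ and $\log(1/\zeta)$.

*Proof.* Let $X^*$ be optimal with value $R>0$, and let $B\in\mathcal Y$ be nearest to $X^*$. Since $w(e)\le R\le|E|w(e)$ for some edge $e$, polynomially many guesses include this $B$ and a value $\lambda\in[40t/R,\,80t/R]$. Consider a trial with these guesses.

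With probability $e^{-\lambda R}\ge e^{-80t}$, no edge of $X^*\triangle B$ is marked. Condition on this event. Then $X^*$ is feasible in Step 2, so $d_w(X,B)\ge R$.

Let $A\in\mathcal Y$ satisfy $W=d_w(A,B)\ge R/2$, and put $U=(A\triangle B)\setminus(X^*\triangle B)$. We have
$$2w(U)-W=d_w(X^*,A)-d_w(X^*,B)\ge0.$$
So $w(U\setminus\Gamma)\ge0.2W\ge R/10$ for each $\Gamma\in\mathcal C_{A,B}$. The conditioning does not affect $U$, so $U\setminus\Gamma$ has no mark with probability at most $e^{-4t}$. Since $k\,16^te^{-4t}\le1/2$, with probability at least $1/2$ all these sets contain a mark, for all such $A$. Assume that they do.

If $d_w(X,\mathcal Y)\ge\varepsilon R/2$, the trial succeeds. Otherwise some $A\in\mathcal Y$ has $d_w(X,A)<\varepsilon R/2$. Then $W=d_w(A,B)\ge R/2$ and $d_w(X,A)\le\varepsilon W$. The set $(X\triangle A)\cap(A\triangle B)$ contains every marked edge of $A\triangle B$, so no member of $\mathcal C_{A,B}$ contains it. By Lemma 13, Step 3 finds a perfect matching at distance $\Omega(R)$ from $\mathcal Y$ with probability $\Omega(1)$. By Markov's inequality, a suitable polynomial time limit preserves this bound.

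A trial with the right guesses thus succeeds with probability $\Omega(e^{-80t})=k^{-O(1)}$. We run $k^{O(1)}\log(1/\zeta)$ trials for every guess and keep the best result. ∎

### 4.2 Diverse matchings and factors

We apply the farthest insertion method of Gonzalez [11]. Start with any perfect matching, and add $k-1$ more, one at a time, using Theorem 14 with failure probability $\zeta/k$.

Let $\Delta$ be the optimal minimum distance. A matching already chosen is at distance less than $\Delta/2$ from at most one member of an optimal family. While fewer than $k$ have been chosen, some member of that family is therefore at distance at least $\Delta/2$ from all of them. So each insertion is at distance at least $\alpha\Delta/2$ from the earlier ones. In particular, the output matchings are distinct if $\Delta>0$.

Since zero weights are allowed, other families reduce to perfect matchings. For matchings of cardinality at least $\ell$, add a clique on $|V|-2\ell$ new vertices and join it completely to $V$, giving all new edges weight zero. The restrictions to $E$ of the perfect matchings of this graph are exactly the matchings of $G$ with at least $\ell$ edges. For $f$-factors, that is, spanning subgraphs with prescribed degrees, Tutte's reduction [21] represents each original edge by one edge of a larger graph. We give all other edges weight zero. Both reductions preserve distances. This proves our main result.

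**Theorem 15.** Max-Min Diverse Perfect Matchings has a randomized $(\alpha/2)$-approximation algorithm on general graphs with non-negative weights, where $\alpha>0$ is an absolute constant. For failure probability $\zeta$, its running time is polynomial in the input size, $k$ and $\log(1/\zeta)$. The same holds for matchings of cardinality at least $\ell$, in particular for maximum-cardinality matchings, and for $f$-factors.

The same procedure also summarizes the solution space. The $k$-center problem asks for $k$ solutions that minimize the largest distance from any solution to its nearest chosen one. Kumabe [17] studied its parameterized complexity.

Suppose that our $k$ solutions have covering radius $R$. Together with a farthest solution, they are $k+1$ solutions at pairwise distance at least $\alpha R$. For any $k$ centers, two of these share a nearest center, so the optimal radius is at least $\alpha R/2$.

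**Corollary 16.** For each family in Theorem 15, the $k$-center problem under the weighted Hamming distance has a randomized $(2/\alpha)$-approximation algorithm with the same running time.

## 5 Conclusion

We have shown that the minimum Hamming distance among $k$ matchings of a general graph can be approximated within a constant factor, in randomized time polynomial in the input size and $k$. This answers, for matchings, the approximability question raised in [14].

Three questions remain. First, our constant is far below $1/2$, the factor that farthest insertion would give with an exact subroutine. Can $1/2-\varepsilon$ be reached in polynomial time? Second, can the algorithm be made deterministic? Third, our proof does not cover *minimum-cost* perfect matchings. They form a face of the perfect matching polytope, and the directions of Section 3.2 may leave that face. Does a constant factor hold for them as well?
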